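\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts, amsmath, hyperref}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A short proof of the oracle property of linear shrinkage in large-scale multivariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Wang and Zhao that their linear shrinkage predictor for multivariate regression asymptotically attains the oracle loss. For fixed shrinkage factors, the loss and its unbiased estimate are built from three squared norms of Gaussian vectors, and one elementary inequality bounds all three variances. Both criteria are quadratic, so finitely many values determine their coefficients, and completing a square finishes the proof. The argument needs fewer assumptions than the original and gives a sharp rate. It also yields the oracle property of the constrained predictor.
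\end{abstract}

\section{Introduction} \label{introduction}

This paper concerns prediction in linear regression with few predictors and very many correlated outcomes. The training data are an $n \times p$ design matrix $X$ of rank $p < n$ and an $n \times q$ outcome matrix
\begin{equation} \label{setup}
  Y = XB + \mathcal{E},
\end{equation}
where the rows of $\mathcal{E}$ are independent $N(0, \Sigma)$ vectors. Both $B$ and $\Sigma$ are unknown, and $\Sigma$ may be singular. Given a new covariate vector $X_0$, the task is to estimate the $q$ mean responses $B^\top X_0$.

Building on the regression view of shrinkage \citep{stigler, zhaobiscarri}, \citet{wangzhao} rescale each row of the least squares estimate of $B$ and choose the scale factors by minimizing an unbiased risk estimate. Their main result, stated as their Theorems 1 and 2, is that these factors and the resulting loss approach those of an oracle that knows $B$. Their proof sorts the entries of the normal equations into five types and bounds them by expanding covariances between pairs of outcomes. It then passes from the factors to the loss using a basic inequality, Young's inequality and a covering of the unit ball.

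There is a large literature on tuning by unbiased risk estimates. A common strategy is to show that the estimate is uniformly close to the loss, as in \citet{xie}. \citet{barnhard} obtains oracle inequalities for nonlinear rules when the noise is correlated with known covariance. Nearer to the present problem, \citet[Theorem 5]{peng} studies Mallows' criterion and the realized least squares oracle over a linear span of affine estimators, using sub-Gaussian and Hanson--Wright inequalities. \citet{hanzhang} show that a spectral norm determines the effective sample size for empirical Bayes estimation under dependence, and it plays the same role here.

Here we prove the result of Wang and Zhao by evaluating the loss and the risk estimate at finitely many nonrandom points. This removes the covariance expansions, the covering argument and the need for a separate analysis of the loss, and it requires no exponential inequality. The ingredients are classical. The idea of controlling minimizers through pointwise values is familiar from convex M-estimation \citep{hjortpollard}, though for quadratics no argmin theorem is needed. Our variance bound is the Gaussian Poincar\'e inequality \citep[Theorem 3.20]{blm} for a squared norm, a case that we verify in two lines; see \citet{belleczhang} for general results on the variance of risk estimates. Appendices \ref{appendix:A} and \ref{appendix:B} contain the entire proof of the main result.

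\section{Method} \label{method}

We first recall the estimators of \citet{wangzhao}. Throughout, $\Vert \cdot \Vert$ is the Euclidean norm of a vector or the spectral norm of a matrix. Let $\hat{B} = (X^\top X)^{-1} X^\top Y$, and let $\hat{\sigma}_k^2$ be the residual sum of squares of the $k$th outcome divided by $n - p$. Let $\widetilde{X}$ be the $q \times (p + 1)$ matrix with $k$th row $(1, X_{01} \hat{B}_{1k}, \ldots, X_{0p} \hat{B}_{pk})$. Each $\Theta = (\theta_0, \ldots, \theta_p)^\top$ gives a prediction
\[
  \widetilde{X} \Theta = \theta_0 \mathbf{1} + \hat{B}^\top d,
  \qquad
  d = d(\Theta) = (X_{01} \theta_1, \ldots, X_{0p} \theta_p)^\top,
\]
where $\mathbf{1}$ is the vector of $q$ ones. Ordinary least squares is the case $\Theta = (0, 1, \ldots, 1)^\top$. The loss is
\begin{equation} \label{loss}
  \ell_q(\Theta) = \frac{1}{q} \Vert B^\top X_0 - \widetilde{X} \Theta \Vert^2.
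\end{equation}
To write the risk estimate, put
\[
  V = (X^\top X / n)^{-1},
  \qquad
  S = \frac{1}{qn} \sum_{k = 1}^q \hat{\sigma}_k^2,
  \qquad
  T(\Theta) = \frac{1}{q} \Vert \hat{B}^\top X_0 - \widetilde{X} \Theta \Vert^2.
\]
The empirical risk is
\begin{equation} \label{erisk}
  \hat{R}_q(\Theta) = T(\Theta) - X_0^\top V (X_0 - 2d) \, S.
\end{equation}
This is the criterion of Wang and Zhao, in whose notation $X_0^\top V X_0 \, S = q^{-1} \sum_k \hat{\sigma}_{0k}^2$ and $X_0^\top V d \, S = Q^\top \Theta$.

The unconstrained estimator $\hat{\Theta}_q$ and its oracle $\hat{\Theta}_q^\star$ minimize $\hat{R}_q$ and $\ell_q$, respectively, over $\mathbb{R}^{p + 1}$.\footnote{The closed form that Wang and Zhao print beside this definition should have $qQ$ in place of $Q$.} They exist and are unique whenever
\[
  G = \widetilde{X}^\top \widetilde{X} / q
\]
is invertible, and may be defined arbitrarily otherwise. The constrained estimator $\hat{\Theta}_q^M$ and its oracle $\hat{\Theta}_q^{M\star}$ are any measurable minimizers of the same two functions over $\mathcal{M}_q = [-M_q, M_q] \times [0, M_q]^p$, where $M_q > 0$ is nonrandom.

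\section{Theoretical properties} \label{theory}

As in \citet{wangzhao}, we let $q \rightarrow \infty$ with $p$ and $X_0$ fixed. The quantities $n$, $X$, $B$ and $\Sigma$ are nonrandom and may depend on $q$, and $n$ need not diverge. We use their assumption that
\begin{equation} \label{assumption}
  X^\top X / n \text{ and } EG \text{ converge to positive definite matrices.} \tag{A}
\end{equation}
They also assume $\lambda_1 / (qn) \rightarrow 0$, where $\lambda_1$ is the largest eigenvalue of the entrywise absolute value $\vert \Sigma \vert$. Since $v^\top \Sigma v \le \vert v \vert^\top \vert \Sigma \vert \vert v \vert$ for every $v$, we have
\[
  r_q := \frac{\Vert \Sigma \Vert}{qn} \le \frac{\lambda_1}{qn},
\]
so their condition implies $r_q \rightarrow 0$. All four theorems below, which we number to match theirs, follow from one estimate.

\begin{prop} \label{prop}
  There are a random scalar $c$ and a random vector $g$, both with mean zero, such that
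  \begin{equation} \label{affine}
    \hat{R}_q(\Theta) - \ell_q(\Theta) = c - 2 g^\top \Theta
    \quad \text{for all } \Theta.
  \end{equation}
  Under \eqref{assumption}, $E c^2 + E \Vert g \Vert^2 + E \Vert G - EG \Vert^2 = O(r_q)$.
\end{prop}

\subsection{Results for the unconstrained estimator}

The next two theorems are the main result. The first compares the estimated shrinkage factors with those of the oracle, and the second compares the losses.

\begin{theorem} \label{theorem1}
  If \eqref{assumption} holds and $r_q \rightarrow 0$, then $G$ is invertible with probability tending to one and
  \[
    \hat{\Theta}_q - \hat{\Theta}_q^\star = O_P(r_q^{1/2}) = o_P(1).
  \]
\end{theorem}

\begin{theorem} \label{theorem2}
  Under the same conditions,
  \[
    \ell_q(\hat{\Theta}_q) - \ell_q(\hat{\Theta}_q^\star) = O_P(r_q) = o_P(1).
  \]
\end{theorem}

These contain Theorems 1 and 2 of \citet{wangzhao}. We do not need their further hypothesis that $EQ / q$ converges, nor the uniform bound on the entries of $B$ that appears in their proof.

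\subsection{Results for the constrained estimator}

Because the difference \eqref{affine} is affine, it is easily bounded over a box.

\begin{theorem} \label{theorem3}
  Under \eqref{assumption},
  \[
    E \sup_{\Theta \in \mathcal{M}_q} \vert \hat{R}_q(\Theta) - \ell_q(\Theta) \vert = O\{(1 + M_q) r_q^{1/2}\}.
  \]
\end{theorem}

This bound vanishes when $(1 + M_q^2) r_q \rightarrow 0$. Theorem 3 of Wang and Zhao asserts convergence with only $\lambda_1 M_q / (qn) \rightarrow 0$ as the growth condition on $M_q$. Their calculation also produces $M_q^2$, however, and Section \ref{example} shows that the statement is false without the square. They deduce their Theorem 4 from that statement. A direct argument shows that Theorem 4 nevertheless holds as they state it.

\begin{theorem} \label{theorem4}
  Under \eqref{assumption},
  \[
    0 \le E \ell_q(\hat{\Theta}_q^M) - E \ell_q(\hat{\Theta}_q^{M\star}) = O\{(1 + M_q) r_q\}.
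  \]
  In particular, the difference tends to zero if $\lambda_1 / (qn) \rightarrow 0$ and $\lambda_1 M_q / (qn) \rightarrow 0$.
\end{theorem}

\section{Example} \label{example}

One example shows the limits of these results; it is not used in the proofs. Take $p = 1$, $n = 2$, $X = (1, 1)^\top$, $X_0 = 1$, $B = 0$ and $\Sigma = I$. Then $z = \hat{B}^\top \sim N(0, I / 2)$, $\widetilde{X} = (\mathbf{1}, z)$ and $EG = \operatorname{diag}(1, 1/2)$. Thus \eqref{assumption} holds and $r_q = \lambda_1 / (qn) = 1 / (2q)$. Setting $\theta_1 = 0$ in \eqref{affine} shows that the intercept coordinate $g_0$ of $g$ is the average $\bar{z} \sim N(0, r_q)$.

First, the rate in Theorem \ref{theorem2} cannot be improved in general. By identity \eqref{exact} below and the Cauchy--Schwarz inequality, the excess loss is $g^\top G^{-1} g \ge g_0^2 / G_{00} = \bar{z}^2$, and $\bar{z}^2 / r_q$ has a $\chi_1^2$ distribution.

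Second, evaluating \eqref{affine} at $\Theta = (\pm M_q, 0)^\top$ gives
\[
  E \sup_{\Theta \in \mathcal{M}_q} \vert \hat{R}_q(\Theta) - \ell_q(\Theta) \vert
  \ge 2 M_q E \vert \bar{z} \vert
  = \frac{2 M_q}{(\pi q)^{1/2}}.
\]
For $M_q = q^{3/4}$ this diverges, although $\lambda_1 M_q / (qn) \rightarrow 0$.

Finally, avoiding the covering argument also closes a gap in the original proof of Theorem \ref{theorem2}. That argument treats the column space of $\widetilde{X}$ as nonrandom and concludes that the projection of $(\hat{B} - B)^\top X_0$ onto it has squared norm $o_P(q)$. Here the projection is $z$ itself, and $\Vert z \Vert^2 / q \rightarrow 1/2$ in probability.

\section{Discussion} \label{discussion}

Dependence between the outcomes costs nothing extra in this proof because a squared norm is invariant under rotation, and a rotation makes the coordinates of a Gaussian vector independent. This is also why $\Vert \Sigma \Vert$ replaces $\lambda_1$. The convergence in \eqref{assumption} serves only to keep the eigenvalues of the two matrices bounded away from zero and infinity, and could be replaced by that requirement.

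Our constants depend on $p$, so, like the original theorems, the results do not cover a growing number of predictors. Normality is used only for the variance inequality \eqref{gauss}.

\appendix

\section{Proof of Proposition \ref{prop}} \label{appendix:A}

Fix $\Theta$ and let $s = \tr(\Sigma) / (qn)$. Under \eqref{setup}, for each nonrandom $a \in \mathbb{R}^p$,
\begin{equation} \label{law}
  \hat{B}^\top a \sim N\{B^\top a, (a^\top V a) \Sigma / n\}.
\end{equation}
The residuals are $Y - X \hat{B} = \Pi \mathcal{E}$ for an orthogonal projection $\Pi$ of rank $n - p$. Stacking their columns shows that $qn(n - p) S$ is the squared norm of a $N(0, \Sigma \otimes \Pi)$ vector, so $ES = s$.

\emph{Means.} The vectors inside the norms in $T(\Theta)$ and $\ell_q(\Theta)$ have the same mean. Up to nonrandom shifts they are $\hat{B}^\top (X_0 - d)$ and $-\hat{B}^\top d$. Hence, by \eqref{law},
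\[
  E T(\Theta) - E \ell_q(\Theta)
  = \{(X_0 - d)^\top V (X_0 - d) - d^\top V d\} s
  = X_0^\top V (X_0 - 2d) s,
\]
which says that $E \hat{R}_q(\Theta) = E \ell_q(\Theta)$.

\emph{Variances.} Every Gaussian vector $W$ satisfies
\begin{equation} \label{gauss}
  \var(\Vert W \Vert^2) \le 4 \Vert \cov(W) \Vert \, E \Vert W \Vert^2.
\end{equation}
To see this, rotate so that the coordinates $W_i \sim N(m_i, v_i)$ are independent, and sum the bounds $\var(W_i^2) = 4 m_i^2 v_i + 2 v_i^2 \le 4 v_i E W_i^2$.

By \eqref{law} and $\Vert \Sigma \otimes \Pi \Vert = \Vert \Sigma \Vert$, each of $\ell_q(\Theta)$, $T(\Theta)$ and $S$ has the form $\Vert W \Vert^2$ with $W$ Gaussian and, under \eqref{assumption}, $\Vert \cov(W) \Vert = O(r_q)$. Their means are bounded. Indeed, $q^{-1} E \Vert \widetilde{X} \Theta \Vert^2 = \Theta^\top (EG) \Theta = O(1)$, and the same bound at $(0, 1, \ldots, 1)^\top$ reads
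\[
  q^{-1} E \Vert \hat{B}^\top X_0 \Vert^2 = q^{-1} \Vert B^\top X_0 \Vert^2 + (X_0^\top V X_0) s = O(1).
\]
The triangle inequality now bounds $E \ell_q(\Theta)$ and $E T(\Theta)$. The display also bounds $s$, because $V$ has a positive definite limit and $X_0 \ne 0$, as otherwise $EG$ would be singular. Thus \eqref{gauss} shows that all three variances are $O(r_q)$, and by \eqref{erisk} so is the variance of $\hat{R}_q(\Theta)$.

\emph{Coefficients.} Both $\hat{R}_q$ and $\ell_q$ have quadratic part $\Theta^\top G \Theta$, so $D = \hat{R}_q - \ell_q$ has the form \eqref{affine}. If $u_0, \ldots, u_p$ is the standard basis of $\mathbb{R}^{p + 1}$, then
\begin{gather*}
  c = D(0), \qquad 2 g_j = D(0) - D(u_j), \\
  2 G_{ij} = \ell_q(u_i + u_j) - \ell_q(u_i) - \ell_q(u_j) + \ell_q(0).
\end{gather*}
Every term on the right has variance $O(r_q)$, and the values of $D$ have mean zero. Summing over the finitely many entries proves the proposition.

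\section{Proof of Theorems \ref{theorem1} and \ref{theorem2}} \label{appendix:B}

By Proposition \ref{prop}, $g = O_P(r_q^{1/2})$ and $G$ converges in probability to the positive definite limit of $EG$. So $G$ is invertible with probability tending to one, and $G^{-1} = O_P(1)$. When $G$ is invertible,
\[
  \ell_q(\Theta) = \ell_q(\hat{\Theta}_q^\star) + (\Theta - \hat{\Theta}_q^\star)^\top G (\Theta - \hat{\Theta}_q^\star).
\]
Adding $c - 2 g^\top \Theta$ turns this into $\hat{R}_q(\Theta)$ and moves the minimizer by $G^{-1} g$. Therefore
\begin{equation} \label{exact}
  \hat{\Theta}_q - \hat{\Theta}_q^\star = G^{-1} g = O_P(r_q^{1/2}),
  \qquad
  \ell_q(\hat{\Theta}_q) - \ell_q(\hat{\Theta}_q^\star) = g^\top G^{-1} g = O_P(r_q).
\end{equation}

\section{Proof of Theorem \ref{theorem3}} \label{appendix:C}

By \eqref{affine}, the supremum is at most $\vert c \vert + 2 (p + 1)^{1/2} M_q \Vert g \Vert$. By Proposition \ref{prop}, both $E \vert c \vert$ and $E \Vert g \Vert$ are $O(r_q^{1/2})$.

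\section{Proof of Theorem \ref{theorem4}} \label{appendix:D}

Let $\Delta = \hat{\Theta}_q^M - \hat{\Theta}_q^{M\star}$ and $L = \ell_q(\hat{\Theta}_q^M) - \ell_q(\hat{\Theta}_q^{M\star}) \ge 0$. We begin with the usual strong convexity step for constrained least squares, used for example by \citet{bellec}. Since $\mathcal{M}_q$ is convex, the derivative of $\hat{R}_q$ at $\hat{\Theta}_q^M$ in the direction $-\Delta$ is nonnegative. Hence $\hat{R}_q(\hat{\Theta}_q^{M\star}) \ge \hat{R}_q(\hat{\Theta}_q^M) + \Delta^\top G \Delta$, and \eqref{affine} gives
\[
  L \le 2 g^\top \Delta - \Delta^\top G \Delta.
\]
Choose $\kappa > 0$ so that the eigenvalues of $EG$ are at least $2 \kappa$ for all large $q$. If $\Vert G - EG \Vert \le \kappa$, then $L \le 2 \Vert g \Vert \Vert \Delta \Vert - \kappa \Vert \Delta \Vert^2 \le \Vert g \Vert^2 / \kappa$. Otherwise $\Vert G - EG \Vert / \kappa > 1$, and we use $L \le 2 \Vert g \Vert \Vert \Delta \Vert$ with $\Vert \Delta \Vert \le (p + 4)^{1/2} M_q$. In either case,
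\[
  \kappa L \le \Vert g \Vert^2 + 2 (p + 4)^{1/2} M_q \Vert g \Vert \, \Vert G - EG \Vert.
\]
The Cauchy--Schwarz inequality and Proposition \ref{prop} give $EL = O\{(1 + M_q) r_q\}$.

\end{document}
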